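# The Exact Memory Threshold for Logarithmic-Time Stochastic Point Location in Fixed Dimension with Time-Varying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Point Location (SPL) problem, a Learning Mechanism (LM) seeks an unknown point using directional advice that is sometimes wrong. On the line, a random walk on a tree of intervals reaches resolution $1/N$ in $O(\log N)$ steps. It has $O(N)$ states, about as many as are needed to name the answer. We determine what this speed costs in any fixed dimension $d$, when the advice is a separating hyperplane whose choice may vary with time. The cost is $N^{\mu+o(1)}$ states, where $\mu=\lfloor (d+1)^2/4\rfloor$.

We construct an automaton with $O(N^\mu\log N)$ states that converges in $O(\log N)$ steps from every state, even if each response is reversed with probability up to a known constant below $1/2$. Conversely, let $d\ge2$ and $\alpha<\mu$. Then every randomized LM with $N^\alpha$ states needs $\Omega(\log^2N/\log\log N)$ steps in some error-free environment that follows a schedule fixed in advance. The same exponent governs online prediction of halfspaces with logarithmically many mistakes, with no restriction on the form of the predictor.

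**Keywords:** Stochastic Point Location, Learning Automata, Memory–Query Trade-offs, Convex Feasibility, Mistake Bounds.

## 1 Introduction

A learner that moves in small steps is accurate but slow, and one that moves in large steps is fast but coarse. Oommen's solution to the SPL problem [13] has this drawback, since it walks between adjacent points of a grid with $N$ cells. Yazidi, Granmo, Oommen and Goodwin [17] addressed it with Hierarchical Stochastic Searching on the Line (HSSL), which walks on a binary tree of intervals. The tree has depth $\log N$ and only $2N-1$ nodes, so the gain in speed costs almost no memory.

Those authors propose their strategy as a general tool for optimization, where there is usually more than one parameter. The counterpart of "left or right" is then a hyperplane through the current guess, together with a report of the side on which the target lies. Can a hierarchy still give logarithmic time with roughly the $N^d$ states needed to name the answer?

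When the choice of hyperplane may vary with time, this is possible for $d\le2$ and impossible for every $d\ge3$. For fixed $d$, the exponent of the necessary and sufficient number of states is

$$\mu=\Big\lfloor\frac{(d+1)^2}{4}\Big\rfloor=d+\Big\lfloor\frac{(d-1)^2}{4}\Big\rfloor ,$$

whose first values are $1,2,4,6,9,12$.

Informally, the responses may confine the target to a thin neighborhood of a $k$-dimensional flat, while saying nothing about its position along the flat. Such flats have $(k+1)(d-k)$ parameters, and $\mu$ is the largest of these numbers. In three dimensions, for example, a line has four parameters and a point has three. We show that a fast LM has to remember the flat, and that it never has to remember anything more expensive.

## 2 Related Work

Random walks that backtrack on a search tree were used for noisy search by Feige, Raghavan, Peleg and Upfal [7], who obtained logarithmic time. HSSL [17] brings such a walk to SPL. It is reported to be asymptotically optimal when the probability of a correct response exceeds $(\sqrt5-1)/2$.

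Without errors, our problem is convex feasibility with a separation oracle. Woodworth and Srebro [16] asked how the query complexity of convex optimization depends on memory. Marsden, Sharan, Sidford and Valiant [11] proved the first trade-off, which was strengthened in [3, 5, 12].

Blanchard, Zhang and Jaillet [4] solve feasibility with $O(d\log N)$ queries and $O(d^2\log N)$ bits. They show that deterministic algorithms with $d^{2-\gamma}\log N$ bits need $\tilde\Omega(d^{1+\gamma}\log N)$ queries. For oracles that always answer a given query in the same way, they also give algorithms with less memory and polylogarithmically many queries. Blanchard [2] proves lower bounds polynomial in $N$ for time-dependent oracles, when $d$ is large and $\log N\le d^{o(1)}$. Closest to our regime, Yu and Blanchard [18] prove exponential trade-offs at high accuracy. To our knowledge, the leading constant of the memory needed for $O(\log N)$ queries was not known in any dimension $d\ge3$. Raz's theorem on parity learning [14] is a finite-field relative of these results.

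Several of our ingredients are borrowed:

- The descent move is the space dilation of the ellipsoid method [15], and the ascent move follows [7, 17].
- The convex score used to handle errors is the leaky loss of [6].
- Hiding a subspace and testing it in independent directions goes back to [11]. Random test directions appear in [5], and oracles that change on a fixed schedule appear in [2].
- The passage from feasibility to mistake bounds is that of Maass and Turán [10].

### 2.1 Contributions

In all of the following, $d$ is fixed and constants may depend on it.

- We give a deterministic automaton with $O(N^\mu\log N)$ states. From any state, it reaches and keeps mean error $O(1/N)$ within $O(\log N)$ steps. It tolerates reversed responses at any rate bounded by a known constant below $1/2$ (Theorem 1).
- We prove that no smaller exponent permits $O(\log N)$ steps. This holds for randomized LMs and for error-free environments that vary on a fixed schedule (Theorem 2).
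- We prove the same threshold for online prediction. The predictor may be randomized and need not keep any candidate point (Theorem 3). Learning homogeneous halfspaces in $\mathbb R^D$, $D\ge3$, with margin $\gamma$ and $O(\log(1/\gamma))$ mistakes therefore takes $(\lfloor D^2/4\rfloor+o(1))\log(1/\gamma)$ bits (Corollary 2).

The lower bounds use variation in time. They make no claim about stationary environments or about minimizing a fixed convex function.

## 3 Combining Hierarchical Search with the Ellipsoid Method

The automaton performs a controlled random walk on a finite set of ellipsoids. It descends by halving the current ellipsoid in one direction, and ascends by doubling it in all directions.

### 3.1 Definitions

Logarithms are to base 2, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes constants independent of $N$, which may change from line to line.

**Target:** Let $N\ge2$ and $\varepsilon=1/N$. The target is $\lambda^*\in[0,1]^d$, and $B^*$ is the closed ball of radius $\varepsilon$ around it. At time $n=0,1,\dots$ the LM guesses a point $\lambda(n)\in\mathbb R^d$. Its hitting time is $\tau=\min\{n:\lambda(n)\in B^*\}$.

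**Environment:** Fix $p\in(1/2,1]$. If $\lambda(n)\notin B^*$, the environment chooses a unit vector $g$, possibly depending on the entire past, such that

$$\langle g,v-\lambda(n)\rangle\ge0\qquad\text{for all }v\in B^*.$$

It responds with $\xi g$, where $\xi=\pm1$ and $\Pr(\xi=1\mid\text{past},g)\ge p$. If $\lambda(n)\in B^*$, the response is an arbitrary unit vector.

The environment is *error-free* if always $\xi=1$. Such an environment is allowed for every $p$. It is *oblivious* if its response at time $n$ is $O_n(\lambda(n))$, for functions $O_n$ fixed in advance.

**Learning Mechanism:** An LM has finitely many states. Its guess is a function of its state, and its next state is a function of its state and the response. Both functions may also depend on the time and on an unlimited random seed. As in [2, 11], computation within a step is free. An LM that uses neither the time nor a seed is an *automaton*.

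**Frames:** Let $\delta\in(0,1)$ be a constant chosen below, and put $R=3\sqrt d/\delta$. A *frame* is a pair $(c,T)$, where $c\in[-1,2]^d$ and $T$ is a $d\times d$ matrix with singular values in $[\varepsilon/2,2R]$. Its extreme singular values are denoted by $\sigma_{\min}$ and $\sigma_{\max}$.

The *local coordinate* of a point $v$ is $z=T^{-1}(v-c)$. We write $B$ for $B^*$ in local coordinates, and put $\nu(z)=\sqrt{1+|z|^2}$.

**Parent and Children:** The parent of $(c,T)$ is $(c,2T)$. For a unit vector $h$ and a number $b\in[-1,1]$, the $(h,b)$-child is

$$\big(c+bTh,\ T(I-\tfrac12hh^{\mathsf T})\big).$$

### 3.2 Structure of the Search Space

An ellipsoid has $d(d+3)/2$ parameters, but they are never all needed at full precision.

**Lemma 1:** There is a set $\mathcal N$ of $O(N^\mu\log N)$ frames such that every frame $(c,T)$ has a representative $(c',T')\in\mathcal N$ with

$$|\det T'|\le(1+\delta)|\det T|,\qquad \nu\big(T'^{-1}(v-c')\big)\le(1+\delta)\,\nu\big(T^{-1}(v-c)\big)\quad\text{for all }v.$$

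For odd $d$, the factor $\log N$ can be omitted.

*Proof.* Neither quantity changes when $T$ is multiplied on the right by an orthogonal matrix. Apply Gram–Schmidt to the rows of $T$, always taking next the row with the longest residual. After permuting coordinates, we may thus assume that $T$ is lower triangular, with diagonal $t_1\ge\dots\ge t_d>0$ and $|T_{ij}|\le t_j$. The $t_i$ are eigenvalues, so they lie in $[\varepsilon/2,2R]$. Let $\bar t_i$ be $t_i$ rounded down to a power of two.

Fix a small constant $\zeta\le1/d$. Any vector $v$ can be rounded to a vector $\hat v$ with

$$\hat v_i\in\zeta\bar t_i\mathbb Z,\qquad \|T^{-1}(\hat v-v)\|_\infty\le\zeta .$$

Indeed, if $x=T^{-1}(\hat v-v)$, then $\hat v_i-v_i=\sum_{l<i}T_{il}x_l+t_ix_i$. The coordinates can therefore be chosen in order, as in nearest-plane rounding [1], with initial zeros left unchanged.

Round $c$ and the columns of $T$ in this way, obtaining $(\hat c,\hat T)$. The *code* of the frame consists of the permutation, the numbers $\bar t_i$, and $(\hat c,\hat T)$.

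We have $\hat T=T(I+X)$ and $\hat c=c+Tx$, where the entries of $X$ and $x$ have absolute value at most $\zeta$. Rounding changes a local coordinate $z$ to $(I+X)^{-1}(z-x)$. For small $\zeta$, it therefore changes both quantities in the lemma by factors between $(1+\delta)^{-1/2}$ and $(1+\delta)^{1/2}$. It suffices to put into $\mathcal N$ one frame for each code that occurs.

Fix the permutation and the $\bar t_i$. The coordinate $\hat c_i$ has at most $C/\bar t_i$ possible values. For $i\ge j$ we have $|\hat T_{ij}|\le2t_j$, so this entry has at most $C\bar t_j/\bar t_i$ possible values. The number of codes is at most

$$C\prod_i\frac1{\bar t_i}\prod_{j<i}\frac{\bar t_j}{\bar t_i}=C\prod_{i=1}^d\bar t_i^{\,d-2i}.$$

Now sum each factor over the powers of two in $[\varepsilon/4,2R]$. The sum is $O(1)$ if $2i<d$, $O(\log N)$ if $2i=d$, and $O(N^{2i-d})$ if $2i>d$. Finally, $\sum_{2i>d}(2i-d)=\mu$. ∎

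### 3.3 Responses from the Environment and the Decision Rule

On the line, one can test whether an interval contains the target by querying its endpoints. In higher dimensions the environment may keep cutting in directions that hide an earlier error. We therefore ask for one of two weaker verdicts:

- OUT, which is *correct* if some $z\in B$ has $|z|\ge1$.
- IN$(h,b)$, where $|h|=1$ and $|b|\le1$, which is *correct* if $|\langle h,z\rangle-b|\le\delta\,\nu(z)$ for all $z\in B$.

The tolerance in the second verdict grows with the distance to the target.

**Lemma 2:** For every $\omega>0$ there are a finite set $G\subset[-2,2]^d$, a width $w>0$ and a rule, all depending only on $d,p,\delta,\omega$, with the following properties. The rule queries $c+Tu$ for each $u\in G$, stores a bounded number of bits per response, and always returns a verdict. If $B\cap G=\emptyset$, or if $B$ lies in a slab of width $w$, then the verdict is correct with probability at least $1-\omega$.

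*Proof.* Put $\theta=2p-1$, $r=\delta/(2d)$ and $\eta=\theta r/(5d)$. Divide $[-2,2]^d$ into equal cubic cells of diameter at most $\eta$. Divide each cell into $q^d$ equal subcubes, where $q$ is a large constant. Let $G$ consist of the centers of the subcubes.

Multiply the response at $c+Tu$ by $T^{\mathsf T}$ and normalize it. Store a unit vector $a_u$ within $1/q$ of the result, taken from a fixed finite set. Define

$$f_Q(z)=q^{-d}\sum_{u\in G\cap Q}\Big(\theta\,|\langle a_u,u-z\rangle|+\langle a_u,u-z\rangle\Big)$$

for each cell $Q$. The function $F=\max_Qf_Q$ is convex. Put

$$\mathcal D=\{z:F(z)\le\eta\,\nu(z)\},\qquad \mathcal C=\{z:|z|\le2,\ F(z)\le3\eta\}.$$

*The set $\mathcal C$ is always thin.* Suppose it contains a ball of radius $r$ with center $y$. Let $Q$ be a cell containing $y$. Since $\|a_u\|_1\ge1$ and $|u-y|\le\eta$ for $u\in Q$, the average of $f_Q$ over the $2d$ points $y\pm re_i$ is at least $\theta r/d-\eta=4\eta$. This is a contradiction.

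By John's theorem [9], a convex body contains an ellipsoid whose $d$-fold dilation about its center contains the body. Hence $\mathcal C$ lies in a slab of width $2dr=\delta$. This also holds if $\mathcal C$ has empty interior. Let $h$ be a unit normal to that slab.

*The verdict.* If $\mathcal D$ misses the open unit ball, return OUT. Otherwise choose $z_0\in\mathcal D$ with $|z_0|<1$, and return IN$(h,b)$ with $b=\langle h,z_0\rangle$.

Either verdict is correct whenever $B\subseteq\mathcal D$. For OUT this is immediate. For IN, take $z\in\mathcal D$ and put $\tilde z=z_0+(z-z_0)/\nu(z)$. Then $|\tilde z|\le2$, and convexity gives $F(\tilde z)\le(\sqrt2+1)\eta$. Both $z_0$ and $\tilde z$ lie in $\mathcal C$, so $|\langle h,z-z_0\rangle|\le\delta\nu(z)$.

*The inclusion $B\subseteq\mathcal D$ is likely.* Let $w$ be the spacing of $G$ divided by $2\sqrt d$. Given a slab of width $w$, consider the coordinate direction most aligned with its normal. Each grid line in that direction has at most one grid point in the slab. Under either hypothesis of the lemma, $B$ therefore contains at most a fraction $1/q$ of the grid points of each cell. These points, together with the rounding of responses, contribute at most $C\nu(z)/q$ to $f_Q(z)$.

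For $u\notin B$, the unrounded local response is $\xi_ug_u$, where $|g_u|=1$ and $\langle g_u,u-z\rangle\le0$ for all $z\in B$. Let $\bar\xi_u\ge\theta$ be the conditional mean of $\xi_u$. For $z\in B$, the corresponding unrounded summand equals

$$(\xi_u-\theta)\langle g_u,u-z\rangle\le(\xi_u-\bar\xi_u)\langle g_u,u-z\rangle .$$

Thus $f_Q(z)\le(|m_Q|+C/q)\,\nu(z)$ for all $z\in B$, where

$$m_Q=q^{-d}\sum_{u\in (G\cap Q)\setminus B}(\xi_u-\bar\xi_u)\big(\langle g_u,u\rangle,\,-g_u\big)\in\mathbb R^{d+1}.$$

The summands are bounded martingale differences, so $E|m_Q|^2\le Cq^{-d}$. Here $C$ and the number of cells are independent of $q$. For large $q$, Chebyshev's inequality and a union bound give $B\subseteq\mathcal D$ with probability at least $1-\omega$. ∎

We now specify the automaton. Put $\kappa=4(d+1)$, and choose $\delta$ and $\omega$ so small that

$$(1+\delta)^{\kappa+1}\Big(\tfrac12(1+4\delta^2)^{\kappa/2}+3^\kappa\omega\Big)\le\tfrac34.\tag{1}$$

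A state consists of a frame in $\mathcal N$ and the vectors $a_u$ stored so far in the current round. A round makes the $|G|$ queries of Lemma 2 and then moves as in Table 1.

**Table 1.** The move at the end of a round. The first applicable row is used.

| Move | Condition |
|---|---|
| $(h,0)$-child, with $h$ a top right singular vector of $T$ | $\sigma_{\max}>R$ |
| Parent | $\sigma_{\min}<\varepsilon$, or the verdict is OUT |
| $(h,b)$-child | The verdict is IN$(h,b)$ |

Every row keeps the singular values in $[\varepsilon/2,2R]$. If $T_1$ is the new matrix, project the new center onto $[-1,2]^d$ in the norm $|T_1^{-1}\,\cdot\,|$. Then replace the resulting frame by its representative in $\mathcal N$.

**Theorem 1:** Fix $d\ge1$ and $p>1/2$. The automaton has $O(N^\mu\log N)$ states, and $O(N^\mu)$ states if $d$ is odd. There is a constant $C=C(d,p)$ such that, for every target, environment and initial state,

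$$\Pr(\tau>n)\le N^Ce^{-n/C},\qquad E|\lambda(n)-\lambda^*|\le \frac CN+N^Ce^{-n/C}.$$

*Proof.* Consider the potential

$$V=|\det T|\,Z^\kappa,\qquad Z=\max_{z\in B}\nu(z).$$

Every frame satisfies $(\varepsilon/2)^d\le V\le N^C$.

A parent move halves all local coordinates, so it multiplies $V$ by at most $2^d$. If OUT is correct, it multiplies $Z^2$ by at most $5/8$. It then multiplies $V$ by at most $2^d(5/8)^{\kappa/2}\le1/2$.

A child move halves $|\det T|$. It changes $z$ to $z'=(I+hh^{\mathsf T})(z-bh)$, and

$$\nu(z')^2\le\nu(z)^2+4(\langle h,z\rangle-b)^2\le9\nu(z)^2 .$$

It therefore multiplies $V$ by at most $3^\kappa$. If IN$(h,b)$ is correct, the factor is at most $\frac12(1+4\delta^2)^{\kappa/2}$.

The two moves that override the verdict always correspond to correct verdicts. If $\sigma_{\max}>R$, then $|\langle h,z\rangle|\le3\sqrt d/R=\delta$ on $B$, because $c$ and $B^*$ lie in $[-1,2]^d$. If $\sigma_{\min}<\varepsilon$, then $B$ has a semi-axis longer than 1, so OUT is correct.

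Projecting the center does not increase $V$, since $B^*$ lies in the cube. Passing to $\mathcal N$ multiplies $V$ by at most $(1+\delta)^{\kappa+1}$. Let $V_i$ be the potential at the start of the $i$-th complete round. By (1),

$$E[V_{i+1}\mid\text{past}]\le\tfrac34V_i\tag{2}$$

whenever one of the hypotheses of Lemma 2 holds.

If neither holds, then $B$ meets $G$ and $\sigma_{\max}<2\varepsilon/w$. The diameter of $B$ is at most 4, so $Z\le C$. Hence $V_i$ and $V_{i+1}$ are both at most $C\varepsilon^d$. Combining the two cases gives

$$EV_i\le(3/4)^iN^C+C\varepsilon^d .$$

Every guess of round $i$ is within $C\sigma_{\max}Z\le CN^{d-1}V_i$ of $\lambda^*$. Rounds have constant length, so the bound on the mean error follows.

Let $H_i$ be the event that no guess in the first $i$ complete rounds lies in $B^*$. The guesses of a round are determined at its start, and (2) applies if they all miss $B^*$. Hence $E[V_i\mathbf 1_{H_i}]\le(3/4)^iN^C$. Dividing by $(\varepsilon/2)^d$ gives the bound on $\tau$. ∎

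Since the initial state is arbitrary, the theorem also bounds the recovery time after the target switches to a new value.

## 4 Lower Bound Results

We hide the target on a random flat and test the learner on a shrinking sequence of random pieces of that flat. A learner that cannot store the flat must relearn a constant fraction of its digits on each piece.

### 4.1 Definitions

**Parameters:** Fix $d\ge2$ and $0\le\alpha<\mu$, and let $N$ be large. Put

$$k=\lfloor d/2\rfloor,\qquad m=d-k,\qquad\beta=\frac{\mu-\alpha}{3\mu+3},\qquad\Lambda=(2d+1)^m .$$

Note that $m(k+1)=\mu$. Fix an integer $K$ with $K^\beta\ge2^{k+1+mk}\Lambda^{k+1}$. An integer $J$ with $2\le J\le\log^3N$ will be chosen in each application. Put

$$L=\Big\lfloor\frac{(1-\beta)\log N}{\log K}\Big\rfloor,\qquad P=\Big\lfloor\frac{\beta\log N}{\log J}\Big\rfloor,\qquad\delta_j=K^{-j},\qquad\rho=\tfrac14N^{\beta-1}.$$

**Hidden Flat:** Write points as $(x,y)\in\mathbb R^k\times\mathbb R^m$. The flat is the graph of $A(x)=a+Mx$, whose $\mu$ coefficients are independent and uniform on $[0,1/d)$. The map $A$ sends $[0,1]^k$ into $[0,1)^m$.

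**Windows and Target:** Let $W_0=[0,1]^k$. For $1\le i\le P$, divide $W_{i-1}$ into $J^k$ equal subcubes. Choose $W_i$ uniformly among them, independently of $A$ and of the earlier choices. Every window has side at least $N^{-\beta}$. The target is $\lambda^*=(x^*,A(x^*))$, where $x^*$ is the center of $W_P$.

**Offsets, Tilts and Slabs:** Let $W\subseteq W_0$ be a cube with center $c$ and side $\ell$. Its *offset* $b_j$ is $A(c)$ rounded down entrywise to multiples of $\delta_j$, so that $b_0=0$. Its *tilt* $U_j$ is $\ell M$ rounded in the same way. Put $\Sigma_0(W)=W\times\mathbb R^m$ and, for $1\le j\le L$,

$$\Sigma_j(W)=\big\{(x,y):\|y-b_j-U_j(x-c)/\ell\|_\infty\le d\delta_j\big\}.$$

These sets satisfy

$$\{v:|v-\lambda^*|\le\rho\}\subseteq\Sigma_j(W_i)\qquad(1\le i\le P,\ 0\le j\le L).\tag{3}$$

Indeed, a point $(x,y)$ of this ball has $x\in W_P$ and $\|y-A(x)\|_\infty\le2\rho\le\delta_j/2$. Rounding changes $A(x)$ by at most $(1+k/2)\delta_j$ in each coordinate, and $(k+3)/2\le d$.

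**Forecasters:** A *forecaster* is a function that receives $W$, $j$, the offsets $b_1,\dots,b_{j-1}$ and the tilts $U_1,\dots,U_j$. It outputs a list of at most $\Lambda$ candidates for $b_j$. It *misses* at depth $j$ if $b_j$ is not on the list. The cube $W$ is *easy* for the forecaster if it misses at fewer than $\beta L$ of the depths $1,\dots,L$.

### 4.2 Forecasting with Limited Memory

**Lemma 3:** Fix $W_{i-1}$ and a collection of at most $N^\alpha$ forecasters. Suppose one of them is selected in a way that may depend on $A$ but not on $W_i$. Then $W_i$ is easy for the selected forecaster with probability at most $N^{-\beta}+C_0/J$, where $C_0$ depends only on $d$ and $\alpha$.

*Proof.* Let $\ell$ be the side of the subcubes of $W_{i-1}$, and put $H=(k+1)K$. Call $k+1$ subcubes *spread* if their centers $c_0,\dots,c_k$ form a simplex all of whose heights are at least $H\ell$. Fix a spread tuple and a forecaster. We bound the probability that all $k+1$ cubes are easy.

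Put $y_r=A(c_r)$, and let $\varphi_r$ be the barycentric coordinates of the simplex. Then $A=\sum_ry_r\varphi_r$, and so

$$\ell M=\sum_{r=0}^ky_r(\ell\nabla\varphi_r)^{\mathsf T},\qquad|\ell\nabla\varphi_r|\le1/H .$$

The $k+1$ offsets of depth $j-1$ confine each coordinate of each $y_r$ to an interval of length $\delta_{j-1}$. They therefore confine each entry of $\ell M$ to an interval of length $(k+1)\delta_{j-1}/H=\delta_j$. Given these offsets, the tilt $U_j$, which is the same for all the subcubes, has at most $2^{mk}$ possible values.

We count the sequences of tilts and offsets for which all $k+1$ cubes are easy. There are at most $2^{(k+1)L}$ patterns of misses. Fix one, and reveal the data one depth at a time, with the tilt first. A tilt has at most $2^{mk}$ values. An offset has at most $K^m$ values at a miss, and at most $\Lambda$ values otherwise. The total is at most

$$\big(2^{k+1+mk}\Lambda^{k+1}\big)^LK^{m(k+1)\beta L}\le K^{(\mu+1)\beta L}\le N^{(\mu+1)\beta}.$$

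Each sequence confines $(y_0,\dots,y_k)\in\mathbb R^\mu$ to a cube of side $\delta_L\le KN^{\beta-1}$.

The determinant of the vectors $c_1-c_0,\dots,c_k-c_0$ is a nonzero integer multiple of $\ell^k$. Thus the linear map $A\mapsto(y_0,\dots,y_k)$ has determinant at least $\ell^{km}\ge N^{-\beta\mu}$ in absolute value. The density of $(y_0,\dots,y_k)$ is therefore at most $CN^{\beta\mu}$. The probability that all $k+1$ cubes are easy is at most

$$CN^{(\mu+1)\beta+\beta\mu+(\beta-1)\mu}=CN^{-\alpha-2\beta}.$$

Take a union bound over the forecasters and the at most $J^{k(k+1)}$ tuples. With probability at least $1-N^{-\beta}$ over $A$, no forecaster has a spread tuple of easy cubes.

Fix such an $A$ and any forecaster. We claim that the centers of its easy cubes lie within $H\ell$ of a hyperplane of $\mathbb R^k$. This is clear if they span no $k$-simplex. Otherwise take a simplex of maximum volume among them. One of its heights is less than $H\ell$. By maximality, every easy center is within that distance of the hyperplane through the opposite face.

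Counting along the coordinate direction most aligned with the normal gives at most $C_0J^{k-1}$ easy cubes, where $C_0=2H\sqrt k+1$. The lemma follows because $W_i$ is uniform among $J^k$ cubes. ∎

### 4.3 Point Location Below the Threshold

**Theorem 2:** Fix $d\ge2$ and $0\le\alpha<\mu$. There is a constant $c_1>0$ such that the following holds for all large $N$. For every LM with at most $N^\alpha$ states, there are a target and an oblivious error-free environment for which, with probability $1-O(1/\log N)$,

$$|\lambda(n)-\lambda^*|>\tfrac14N^{\beta-1}\qquad\text{for all }n\le c_1\frac{\log^2N}{\log\log N}.$$

*Proof.* Take $J=\lceil\log^2N\rceil$. Divide the initial period into $P$ phases of $\lfloor\beta L\rfloor$ steps each. Their total length is $\Omega(\log^2N/\log\log N)$.

Call a guess in phase $i$ *deep* if it lies in all of $\Sigma_0(W_i),\dots,\Sigma_L(W_i)$. For a guess that is not deep, the environment finds the least $j$ such that $\Sigma_j(W_i)$ excludes it. The response is the unit vector from the guess toward the nearest point of that set. For deep guesses, and after the last phase, the environment points directly at $\lambda^*$.

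This environment is oblivious. By (3) it is error-free, and every guess that is not deep is farther than $\rho$ from $\lambda^*$. It remains to show that deep guesses are unlikely.

Fix the seed of the LM. Consider the modified run in which deep guesses receive the fixed response $e_1$. It agrees with the true run up to the first deep guess. Its state at the start of phase $i$ depends only on $A$ and $W_1,\dots,W_{i-1}$.

Each state $s$ defines a forecaster for phase $i$, as follows. Its data at depth $j$ determine $\Sigma_0(W),\dots,\Sigma_{j-1}(W)$. It can therefore simulate the phase from $s$ until the first guess $v_j$ that lies in all these sets. It lists those $b\in\delta_j\mathbb Z^m$ for which the slab with offset $b$ and tilt $U_j$ contains $v_j$. There are at most $\Lambda$ of them. If the phase ends before $v_j$ occurs, the list is empty.

Suppose phase $i$ contains a deep guess. Then every $v_j$ occurs, no later than the first deep guess. A miss at depth $j$ means that $j$ is the least index whose set excludes $v_j$. Distinct misses thus correspond to distinct steps before the deep guess. There are fewer than $\beta L$ such steps, so $W_i$ is easy for the forecaster of the starting state.

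Apply Lemma 3, conditionally on the earlier windows. The probability that some phase contains a deep guess is at most

$$P\,(N^{-\beta}+C_0/J)=O(1/\log N).$$

This holds for every seed. By averaging, some fixed choice of $A,W_1,\dots,W_P$ gives the same bound over the random seed. ∎

**Corollary 1:** Fix $d\ge1$ and $p>1/2$. Consider the exponents $\alpha$ for which LMs with $O(N^\alpha)$ states achieve $E\tau=O(\log N)$ for all targets and environments. Their infimum is $\mu$. It is unchanged if only oblivious error-free environments are allowed, or if only automata are allowed.

*Proof.* For $d\ge2$, combine Theorems 1 and 2. For $d=1$, an LM with $S$ states and a fixed seed has at most $Sn$ possible guesses in its first $n$ steps. It hits a uniformly random target in that time with probability at most $2Sn/N$. ∎

### 4.4 Online Prediction

An LM must commit to a point at each step. We now show that removing this requirement does not lower the threshold.

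A *predictor* receives oriented hyperplanes one at a time. It predicts the side on which $\lambda^*$ lies, is told the correct side, and updates its state. Its prediction may be any function of its state, the hyperplane, the time and a random seed. Its update may also use the correct side.

**Theorem 3:** Fix $d\ge2$.

(a) Some deterministic predictor with $O(N^\mu\log N)$ states makes $O(\log N)$ mistakes on every sequence of hyperplanes at distance at least $1/N$ from the target.

(b) Let $0\le\alpha<\mu$ and let $N$ be large. For every predictor with at most $N^\alpha$ states, there are a target and a fixed sequence of at most $\log^2N$ hyperplanes on which it makes $\Omega(\log^2N)$ mistakes in expectation. These hyperplanes are at distance at least $\rho>1/N$ from the target.

*Proof.* (a) Use the automaton of Theorem 1 with $p=1$ and resolution $2N$. Predict the side containing its current guess, resolving ties as positive. After a mistake, give the automaton the unit normal pointing to the correct side. Otherwise leave its state unchanged.

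Each mistake is an error-free step whose guess lies outside the target ball. The run is deterministic, so the tail bound of Theorem 1 allows only $O(\log N)$ such steps.

(b) Take the constant $J=\lceil4C_0\rceil$. The sequence has $P$ phases of $L$ examples each. Consider position $j$ of phase $i$, and use the center, side, offsets and tilts of $W_i$. Choose a pair $(l,e)\in\{1,\dots,m\}\times\{0,\dots,K-1\}$ uniformly, independently of everything else. Put $t=(b_{j-1})_l+e\delta_j$.

If $|t-(b_j)_l|\ge d\delta_j$, present the hyperplane

$$y_l-\big(U_j(x-c)/\ell\big)_l=t,\tag{4}$$

with larger values of $y_l$ on its positive side. By (3), it is at distance at least $\rho$ from $\lambda^*$, and the correct answer is the sign of $(b_j)_l-t$. Otherwise present the dummy hyperplane $y_1=-1$, whose answer is always positive.

Fix the seed and all the pairs $(l,e)$. The state at the start of phase $i$ then depends only on $A$ and the earlier windows.

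Each state defines a forecaster for this phase. Its data at depth $j$ determine the first $j-1$ examples and their answers, and hence the predictor's state before example $j$. The forecaster lists a vector $b\in b_{j-1}+\delta_j\{0,\dots,K-1\}^m$ if it passes the following test: for every pair $(l,e)$ with $|t-b_l|\ge d\delta_j$, the predictor would answer (4) with the sign of $b_l-t$.

Two listed vectors $b,b'$ cannot satisfy $b'_l-b_l\ge2d\delta_j$, because they would require opposite answers at $t=b_l+d\delta_j$. So the list has at most $\Lambda$ members.

By Lemma 3, each window is easy for the forecaster of the starting state with probability at most $1/2$. The expected total number of misses is therefore at least $P\beta L/2$.

Now average over the pairs and the seed. Whether a miss occurs at a given position does not depend on the pair drawn at that position. If a miss occurs, at least one of the $mK$ pairs causes a mistake. The expected number of mistakes is thus at least

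$$\frac{P\beta L}{2mK}=\Omega(\log^2N).$$

By averaging, some fixed target and sequence attain this bound. ∎

**Corollary 2:** Fix $D\ge3$. Consider online prediction of the labels $\operatorname{sign}\langle w,v\rangle$, where the unknown $w$ and the examples $v$ are unit vectors in $\mathbb R^D$ with $|\langle w,v\rangle|\ge\gamma$. As $\gamma\to0$, the least memory that permits $O(\log(1/\gamma))$ expected mistakes on every sequence is

$$\big(\lfloor D^2/4\rfloor+o(1)\big)\log(1/\gamma)\quad\text{bits}.$$

*Proof.* Put $d=D-1$. For the lower bound, let $w$ be proportional to $(\lambda^*,1)$. Represent a hyperplane $\langle g,\cdot\rangle=t$, with $|g|=1$, by the unit vector proportional to $(g,-t)$. If the hyperplane is at distance $r\ge1/N$ from $\lambda^*$, then $|t|\le\sqrt d+r$, so the margin is $\Omega(1/N)$. Apply Theorem 3(b).

For the upper bound, $w/\|w\|_\infty$ lies on one of the $2D$ facets of $[-1,1]^D$. Identify that facet with $[0,1]^d$. Each example becomes an affine function whose gradient has norm at most 2 and whose absolute value at the target is at least $\gamma$. It is therefore constant, or it vanishes on a hyperplane at distance at least $\gamma/2$ from the target.

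Run the predictor of Theorem 3(a), with $N=\lceil2/\gamma\rceil$, on the facets in turn. Move to the next facet whenever its mistake bound is exceeded. This never happens on the correct facet, and the mistake counter adds only $O(\log\log(1/\gamma))$ bits. ∎

## 5 Conclusions

In every fixed dimension, logarithmic-time point location in time-varying environments takes $N^{\mu+o(1)}$ states, where $\mu=\lfloor(d+1)^2/4\rfloor$. A deterministic walk on ellipsoids attains this exponent, tolerates reversed responses and recovers from any state. The exponent cannot be lowered by randomization, a clock, error-free responses, or replacing guesses by arbitrary predictions. It equals $d$ only on the line and in the plane, so only there does the economy of HSSL survive.

Three questions remain open. We have not determined the true running time below the threshold. We have not determined the threshold for stationary environments. Finally, the constants of our automaton grow rapidly with $d$, and we do not know whether the same memory permits the optimal $O(d\log N)$ query count of cutting-plane methods [4, 8].
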